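# Joint Adaptive Shrinkage and the Inadmissibility of the Product of Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediation effect is usually estimated by fitting two regressions and multiplying two coefficients. Joint adaptive penalties shrink each coefficient by an amount that depends on the other. This work asks whether such a coupling can lower the mean squared error at *every* parameter value. In the Gaussian linear mediation model with unknown variances, it can: the product of least squares coefficients is inadmissible, even with one mediator. With several mediators, one shrinkage factor improves every individual effect and every linear combination of effects at once. We also construct an $\ell_1$ penalty that dominates least squares in large samples, removes over 21% of the error when both paths are absent, and has unbounded standardized gain along unbalanced pathways. The largest gain attainable uniformly is asymptotically $16\pi^2/\log^2 l$, where $l$ is the residual degrees of freedom. The improvement depends on the mediator being a random regressor. When the two coefficients come from separate fixed-design experiments with unknown variances, their product is admissible.

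## 1 Introduction

Mediation analysis measures how much of the effect of a treatment $T$ on an outcome $Y$ passes through intermediate variables $M_1,\dots,M_p$. In a linear model, the effect along $T\to M_j\to Y$ is a product $\alpha_j\beta_j$ of two regression coefficients. The standard estimate is the product of their ordinary least squares (OLS) estimates (Baron and Kenny, 1986). Under Gaussian errors, it is both the maximum likelihood estimator and the best unbiased estimator.

A recent line of work regularizes the two coefficients together (Jones et al., 2021; Zhao and Luo, 2022). In particular, Jiang, Sankaran and He (2025) argue that separate fitting is inefficient for *unbalanced* pathways, in which one coefficient is large and the other is small. Their joint adaptive penalty lightens the penalty on one coefficient when the other is large, and they prove that it is consistent for estimation and selection.

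Consistency does not compare the error of a joint procedure with that of the unpenalized product. We therefore ask whether joint shrinkage can improve on OLS without doing worse anywhere. There are reasons to expect that it cannot. The likelihood factorizes over the two regressions, the target is a scalar, and only two means are involved, whereas the Stein effect needs three.

This work shows that it can, and determines how much can be gained.

- An explicit estimator has strictly smaller mean squared error than OLS at every parameter value. With one mediator, this holds at every sample size for which OLS has finite risk (Theorem 1).
- A joint $\ell_1$ penalty achieves a gain that is bounded away from zero over the whole parameter space and grows without bound along unbalanced pathways (Theorem 2). Its uniform gain can be made asymptotically optimal, including the constant (Theorem 3).
- No improvement is possible if each coefficient is shrunk using only its own $t$-statistic (Proposition 1), or if the two paths are studied in separate fixed-design experiments with unknown variances (Theorem 4).

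Section 2 sets up the model, Section 3 constructs the estimators, and Section 4 states their risk properties. Section 5 reviews related methods, and Section 6 discusses limitations. Proofs are in the appendix.

Throughout, $\varphi$ is the standard normal density and $|\cdot|$ is the Euclidean norm. We write $x_+^k=x^k\mathbb 1\{x>0\}$, also when $k=0$. The relation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\ll y$ means $x/y\to0$. Mean squared error is abbreviated MSE.

## 2 Model and Setup

We observe $n$ independent draws from the model used by Jiang et al. (2025),

$$
\boldsymbol M=\alpha T+\zeta_M^\top\boldsymbol X+\boldsymbol E,\qquad Y=\eta T+\beta^\top\boldsymbol M+\zeta_Y^\top\boldsymbol X+\epsilon, \tag{1}
$$

where $\alpha,\beta\in\mathbb R^p$ and $\boldsymbol X\in\mathbb R^q$. Under the identification conditions of their Lemma 1, $\theta_j=\alpha_j\beta_j$ is the natural indirect effect through $M_j$ per unit of treatment.

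**Condition 1.** The design matrix of $(T,\boldsymbol X)$ is fixed and has rank $q+1$. The errors $\boldsymbol E\sim\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. All coefficients, $\Sigma\succ0$ and $\sigma^2>0$ are unknown. The residual degrees of freedom $m=n-q-1$ and $l=m-p$ satisfy $l\ge2$.

The requirement $l\ge2$ is exactly what gives OLS finite MSE.

Let $\hat\alpha,\hat\beta$ be the OLS estimates and put $\hat\theta_j=\hat\alpha_j\hat\beta_j$. Let $W$ be the residual cross-product matrix of the mediator regression, and RSS the residual sum of squares of the outcome regression. Let $n_T$ be the residual sum of squares from regressing $T$ on $\boldsymbol X$. Then $\hat\alpha$, $(W,\hat\beta)$ and RSS are independent, and

$$
\hat\alpha\sim\mathcal N(\alpha,\Sigma/n_T),\quad W\sim\mathrm{Wishart}_p(m,\Sigma),\quad \hat\beta\mid W\sim\mathcal N(\beta,\sigma^2W^{-1}),\quad \mathrm{RSS}\sim\sigma^2\chi^2_l. \tag{2}
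$$

Fix a mediator $j$. The variances of $\hat\alpha_j$ and $\hat\beta_j$ are

$$
s_\alpha^2=\Sigma_{jj}/n_T,\qquad s_\beta^2=\sigma^2(\Sigma^{-1})_{jj}/(l-1).
$$

With the standardized effects $a=\alpha_j/s_\alpha$ and $b=\beta_j/s_\beta$, we have $\mathrm{MSE}(\hat\theta_j)=s_\alpha^2s_\beta^2(1+a^2+b^2)$. We measure imbalance by comparing $|a|$ with $|b|$, which makes it independent of the units of $M_j$. The *gain* of an estimator $\delta$ of $\theta_j$ is

$$
\Delta(\delta)=\frac{\mathrm{MSE}(\hat\theta_j)-\mathrm{MSE}(\delta)}{s_\alpha^2s_\beta^2}.
$$

The usual standard errors are given by $\hat s_\alpha^2=W_{jj}/(mn_T)$ and $\hat s_\beta^2=(W^{-1})_{jj}\mathrm{RSS}/l$. The $t$-statistics are $t_\alpha=\hat\alpha_j/\hat s_\alpha$ and $t_\beta=\hat\beta_j/\hat s_\beta$. Define also

$$
S=\frac{W_{jj}}{m\Sigma_{jj}}\sim\frac{\chi^2_m}{m},\qquad R=\frac{\mathrm{RSS}}{l\sigma^2}\sim\frac{\chi^2_l}{l},\qquad w=\frac{(\Sigma^{-1})_{jj}}{(l-1)(W^{-1})_{jj}}\sim\frac{\chi^2_{l+1}}{l-1}.
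$$

The variable $w$ is the realized precision of $\hat\beta_j/s_\beta$. It is random because the mediator is random.

**Lemma 1.** *Under Condition 1, $t_\alpha=A/\sqrt S$ and $t_\beta=B/\sqrt R$. Here $A=a+\xi_1$, $B=b\sqrt w+\xi_2$, and $\xi_1,\xi_2$ are independent standard normal variables, independent of $(S,R,w)$. For bounded $g$, the estimator $\hat\theta_j-\hat s_\alpha\hat s_\beta\, g(t_\alpha,t_\beta)$ has gain $2L(g)-\|g\|^2$, where*

$$
L(g)=\mathbb E\Big[\frac{\sqrt{SR}}{w}(AB-ab\sqrt w)\,g\Big],\qquad \|g\|^2=\mathbb E\Big[\frac{SR}{w}\,g^2\Big].
$$

*If $g$ also has bounded continuous first and second derivatives, then*

$$
L(g)=\mathbb E\big[w^{-1}\{Rt_\beta\,\partial_1g+St_\alpha\,\partial_2g-\partial_1\partial_2g\}\big]. \tag{3}
$$

## 3 Joint Adaptive Shrinkage

### 3.1 Separate Shrinkage and Challenges

We first show that the design principle of Jiang et al. (2025) is necessary for domination: the shrinkage applied to one path must vanish as the other path becomes strong.

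**Proposition 1.** *Assume Condition 1 and $l\ge4$. Let $\delta=\hat\theta_jf(t_\alpha,t_\beta)$, where the finite limits $f(t,\infty)$ and $f(\infty,t)$ exist for each $t$. If $\Delta(\delta)\ge0$ at every parameter value, then $f(t,\infty)=f(\infty,t)=1$ for almost every $t$.*

In particular, a separate rule $f=f_1(t_\alpha)f_2(t_\beta)$ with $f_1(\infty)=f_2(\infty)=1$ either equals OLS or is worse somewhere. This covers soft, hard and adaptive thresholding of the two $t$-statistics.

The following heuristic motivates our construction. For large $t$-statistics and $R\approx S\approx w\approx1$, Lemma 1 gives a gain of about $2\mathcal Dg-g^2$, where $\mathcal D=t_\beta\partial_1+t_\alpha\partial_2$. Along each hyperbola $t_\alpha^2-t_\beta^2=\text{const}$, the operator $\mathcal D$ differentiates with respect to

$$
h=\tfrac12\log\Big|\frac{t_\alpha+t_\beta}{t_\alpha-t_\beta}\Big|.
$$

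This index is zero for a completely unbalanced pathway and infinite for a perfectly balanced one.

The inequality $2g'-g^2\ge0$ has no nonzero solution on the whole line. On the interval $|h|<\pi/\mu$, however, $g=\mu\tan(\mu h/2)$ solves $2g'-g^2=\mu^2$. The randomness of $w$ blurs perfect balance at relative scale $l^{-1/2}$. In effect it cuts the line at $|h|\approx\frac14\log l$, which suggests taking $\mu\approx4\pi/\log l$.

### 3.2 Procedure

Fix $\kappa\in(0,1)$ and $\lambda>0$, and put $\mu=4\pi\kappa/\log(1+2l)$.

**Step 1: Initialization.** Fit both regressions by OLS and compute $t_\alpha$ and $t_\beta$.

**Step 2: Measuring Balance.** Compute

$$
N=2+\frac{t_\alpha^2+t_\beta^2}{l},\qquad V_\pm=\frac{t_\alpha\pm t_\beta}{\sqrt N},\qquad \psi_\pm=\frac1{1+V_\pm^2},\qquad H=\frac14\log\frac{\psi_-}{\psi_+}.
$$

Since $V_\pm^2<2l$, we have $\mu|H|/2\le\kappa\pi/2$.

**Step 3: Joint Penalization.** Set $\Lambda=\frac38|\psi_--\psi_+|+\mu\tan(\mu|H|/2)+\lambda$, and soft-threshold the product:

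$$
\tilde\theta_j=\operatorname{sign}(\hat\theta_j)\,\big(|\hat\theta_j|-\hat s_\alpha\hat s_\beta\Lambda\big)_+. \tag{4}
$$

Equivalently, $\tilde\theta_j=\hat\alpha_j\tilde\beta_j$, where

$$
\tilde\beta_j=\arg\min_{x}\ \frac{(\hat\beta_j-x)^2}{2\hat s_\beta^2}+\frac{\Lambda}{|t_\alpha|}\,\frac{|x|}{\hat s_\beta}.
$$

Thus (4) comes from an $\ell_1$ penalty on one path whose weight tends to zero as the other path becomes strong. It returns exact zeros.

For small samples we use a second estimator, which multiplies all effects by a common factor $1-cF$, where

$$
F=\int_0^1\big(1-r\,n_T\hat\alpha^\top W^{-1}\hat\alpha\big)_+^{(l-1)/2}\Big(1-\frac{r}{1-r}\,\frac{\hat\beta^\top W\hat\beta}{\mathrm{RSS}}\Big)_+^{(l-2)/2}dr. \tag{5}
$$

We have $0<F\le1$, and $F$ is small when either regression shows a strong signal.

## 4 Risk Theory

### 4.1 Finite-Sample Domination

**Theorem 1.** *Assume Condition 1, and that $p=1$ or $m\ge8$. Let $0<c\le1/(6m+12)$. For every nonzero $p\times p$ matrix $C$ and every parameter value,*

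$$
\mathbb E\big\{(1-cF)\,\hat\alpha^\top C\hat\beta-\alpha^\top C\beta\big\}^2<\mathbb E\big\{\hat\alpha^\top C\hat\beta-\alpha^\top C\beta\big\}^2.
$$

Diagonal choices of $C$ give each individual effect, each group total and each contrast. The MSE matrix of $(\hat\theta_1,\dots,\hat\theta_p)$ is therefore reduced by a positive definite matrix, whatever the correlation between mediators. The James–Stein estimator of a normal mean has no such property (De Luca and Magnus, 2021).

### 4.2 The Size of the Gain

The shrinkage in Theorem 1 is slight. The penalty (4) gains more in large samples.

**Theorem 2.** *Assume Condition 1, fix $\kappa\in(0,1)$, and let $\lambda=\lambda_l$ satisfy $0<\lambda\ll1/\log l$. For all sufficiently large $l$,*

$$
\Delta(\tilde\theta_j)\ \ge\ \{1-o(1)\}\frac{16\pi^2\kappa^2}{\log^2l}+\frac\lambda2\big\{|a|\varphi(b)+|b|\varphi(a)\big\}. \tag{6}
$$

*Moreover, $\mathrm{MSE}(\tilde\theta_j)<0.79\,\mathrm{MSE}(\hat\theta_j)$ when $\alpha_j=\beta_j=0$. The required size of $l$ and the $o(1)$ term do not depend on $p$, $q$, the design or the parameters.*

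The second term in (6) is the benefit for unbalanced pathways. With the weak path held fixed, it grows linearly in the strength of the strong path. The first term holds everywhere, and its constant cannot be improved.

**Theorem 3.** *Assume Condition 1. As $l\to\infty$, uniformly over $p$, $q$ and the design,*

$$
\sup_\delta\ \inf\ \Delta(\delta)=\{1+o(1)\}\frac{16\pi^2}{\log^2l}.
$$

*The supremum is over all estimators, and the infimum is over all parameter values. The same formula holds if $\Sigma$ and $\sigma^2$ are known.*

### 4.3 The Role of the Random Mediator

Suppose instead that one experiment sets $T$ and measures $M$, while a second sets $M$ and measures $Y$. The data are then two normal estimates and two variance estimates.

**Theorem 4.** *Let $A\sim\mathcal N(a,s)$, $B\sim\mathcal N(b,s')$, $U\sim s\chi^2_m$ and $U'\sim s'\chi^2_l$ be independent, with $(a,b)\in\mathbb R^2$. Consider estimating $ab$ under squared error loss.*

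*(i) If $s$ ranges over a nonempty open interval, however short, and $s'$ ranges over any nonempty set of positive values, then $AB$ is admissible.*

*(ii) If $s$ and $s'$ are both known, then $AB$ is inadmissible.*

Part (ii) is elementary, and part (i) shows that it does not survive any uncertainty about the variances. Theorems 1 and 2 therefore cannot be explained by the known-variance limit. They rely on the mediator being the response in one regression and a regressor in the other.

## 5 Related Methods

Among regularized mediation methods, the closest are the product weights of Jones et al. (2021) and the joint adaptive penalty of Jiang et al. (2025). Both are analyzed through oracle properties. Zhao and Luo (2022) penalize a convexified product. Leibovici and Goldberg (2021) study pretest versions of the product under local asymptotics, and Ginestet et al. (2017) combine OLS with instrumental variable estimates. To our knowledge, the admissibility of the OLS product in model (1) has not been settled before.

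**Remark 1.** Tuning for consistent selection rules out domination, by the argument of Leeb and Pötscher (2008). Fix $p$ and $\alpha_j\ne0$, let $n_T\to\infty$, and put $\beta_j=x/\sqrt n$. By contiguity, a consistent selector estimates $\theta_j$ by zero with probability tending to one. Hence its $n\cdot\mathrm{MSE}$ is asymptotically at least $\alpha_j^2x^2$, which exceeds the OLS limit for large $x$.

In decision theory, James and Stein (1961) improve a sum of at least three losses. Brown (1990) showed that randomness of the regressors can make least squares inadmissible for a single coefficient; see also Spiess (2017). Those improvements come from shrinking a vector of nuisance slopes. Our result has the same flavor, but it holds with one random regressor and no nuisance slopes.

Several of our tools are classical: Stein's (1981) identity, Blyth's (1951) method, and the differential inequality heuristic of Brown (1979). The tangent correction and its matching Dirichlet eigenvalue come from second-order minimax theory for a bounded mean (Levit, 1980; Bickel, 1981). Here the parameter space is unbounded, and the bounded interval is created by the sampling noise in the mediator.

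## 6 Discussion

Joint shrinkage improves on the product of coefficients at every parameter value, with no sparsity or signal strength assumption. Three limitations remain.

First, the relative gain tends to zero for strong signals, because the OLS risk grows like $a^2+b^2$. The results also concern estimation only. By Remark 1, a dominating rule cannot be a consistent selector.

Second, the constant in Theorem 1 is conservative, and we have not made the sample size required by Theorem 2 explicit. The formula in Theorem 3 is a limit and is not a numerical approximation at ordinary sample sizes. We report no simulations, and practical calibration of (4) remains open.

Third, the proofs use Gaussian errors and $p\le n-q-3$. Other error laws and longer causal chains would need new arguments.

# Appendix

Sections A and B prove Lemma 1 and Proposition 1. Sections C–F prove Theorems 1–4. Auxiliary notation is local to each section.

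## A Proof of Lemma 1

Take $A=\hat\alpha_j/s_\alpha$ and $B=\sqrt w\,\hat\beta_j/s_\beta$. Their distribution follows from (2). Since $\hat s_\alpha^2=s_\alpha^2S$ and $\hat s_\beta^2=s_\beta^2R/w$, the error of the estimator is

$$
s_\alpha s_\beta\,(AB-ab\sqrt w-\sqrt{SR}\,g)/\sqrt w .
$$

Expanding its square gives the gain. Conditionally on $(S,R,w)$, Stein's identity gives

$$
\mathbb E[ab\sqrt w\,f]=\mathbb E[(A-\partial_A)(B-\partial_B)f].
$$

Taking $f=g(A/\sqrt S,B/\sqrt R)$ yields (3). ∎

## B Proof of Proposition 1

The following form of Blyth's method is also used in Sections E and F.

**Lemma 2.** *Let $P$ be a likelihood, and let $\Pi$ be a finite prior measure under which $\hat\theta$ has finite integrated risk for estimating $\theta$. Suppose a function $Z$ of the data and the parameter satisfies $\int(\hat\theta-\theta)P\,d\Pi=\int ZP\,d\Pi$ for almost all data. Then every estimator $\delta$ satisfies*

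$$
\int\{\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\delta)\}\,d\Pi\le\int\mathbb EZ^2\,d\Pi. \tag{7}
$$

*If $\delta$ is nowhere worse than $\hat\theta$, then*

$$
\int\mathbb E(\delta-\hat\theta)^2\,d\Pi\le4\int\mathbb EZ^2\,d\Pi. \tag{8}
$$

*Proof.* The left side of (7) is maximized by the posterior mean. The maximum is the integrated square of $\mathbb E(\hat\theta-\theta\mid\text{data})=\mathbb E(Z\mid\text{data})$, so Jensen's inequality gives (7). If $\delta$ is nowhere worse, then $(\delta+\hat\theta)/2$ improves on $\hat\theta$ by at least $\mathbb E(\delta-\hat\theta)^2/4$. Applying (7) to this midpoint gives (8). ∎

To prove the proposition, put $\hat b=B/\sqrt w$, so that $\hat b\mid w\sim\mathcal N(b,1/w)$. The hypothesis says that

$$
\mathbb E\{A\hat b\,f(t_\alpha,t_\beta)-ab\}^2\le1+a^2+b^2.
$$

Divide by $a^2$ and let $a\to\infty$. By Fatou's lemma, $\mathbb E\{\hat bf(\infty,t_\beta)-b\}^2\le1=\mathbb E(\hat b-b)^2$ for all $b$.

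Apply (8) to the estimation of $b$ from $(\hat b,w,R)$, with $d\Pi=e^{-b^2/(2k)}db$. Integration by parts shows that we may take $Z=b/(kw)$. Since $\mathbb Ew^{-2}<\infty$ for $l\ge4$, the right side of (8) is $O(k^{-1/2})$. Letting $k\to\infty$ gives $f(\infty,t_\beta)=1$ almost surely.

For the other limit, let $b\to\infty$ and argue in the same way with $(A,1,S)$ in place of $(\hat b,w,R)$. ∎

## C Proof of Theorem 1

**(i) Reduction.** Put $A=\sqrt{n_T}\,\Sigma^{-1/2}\hat\alpha$ and $B=\Sigma^{1/2}\hat\beta/\sigma$, and rescale $W$, RSS and $C$ accordingly. This leaves $F$ unchanged. We may therefore assume

$$
A\sim\mathcal N(a,I),\quad W\sim\mathrm{Wishart}_p(m,I),\quad B\mid W\sim\mathcal N(b,W^{-1}),\quad \mathrm{RSS}\sim\chi_l^2,
$$

where now $a,b\in\mathbb R^p$. Write $\delta=A^\top CB$ and $\theta=a^\top Cb$.

Let $k(r)$ be the integrand in (5). Almost surely, $k<1$ on $(0,1)$ and $k>0$ near zero. Hence

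$$
F^2=2\int_0^1k(r)\int_0^rk(r')\,dr'\,dr<2\int_0^1rk(r)\,dr.
$$

Also $\delta\neq0$ almost surely. The MSE reduction $\mathbb E\{2cF\delta(\delta-\theta)-c^2F^2\delta^2\}$ therefore strictly exceeds $2c\int_0^1I(r)\,dr$, where

$$
I(r)=\mathbb E\big[\{(1-cr)\delta^2-\theta\delta\}k(r)\big].
$$

It suffices to show $\int_0^1I(r)\,dr\ge0$. This integral is continuous in $b$, so assume $b\ne0$.

**(ii) Integrating out RSS, $B$ and $W$.** The Wishart density is proportional to $(\det W)^{(l-1)/2}e^{-\operatorname{tr}W/2}$. Moreover $\det(W-rAA^\top)=(1-rA^\top W^{-1}A)\det W$. A change of variables thus gives, for fixed $A$ and any $G\ge0$,

$$
\mathbb E\big[(1-rA^\top W^{-1}A)_+^{(l-1)/2}G(W)\big]=e^{-r|A|^2/2}\,\mathbb E\,G(W+rAA^\top). \tag{9}
$$

Similarly, $\mathbb E(1-x/\mathrm{RSS})_+^{(l-2)/2}=e^{-x/2}$ for $x\ge0$.

Averaging over RSS therefore turns the second factor of $k(r)$ into $\exp\{-rB^\top WB/(2-2r)\}$. Multiplying the density of $B$ by this exponential gives $(1-r)^{p/2}e^{-rb^\top Wb/2}$ times the density of $\mathcal N((1-r)b,(1-r)W^{-1})$.

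Put $v=Cb$, $\xi=C^\top A$ and $\tau=A^\top v=\xi^\top b$. Then

$$
\frac{I(r)}{(1-r)^{p/2+1}}=\mathbb E\Big[(1-rA^\top W^{-1}A)_+^{(l-1)/2}e^{-rb^\top Wb/2}\big\{(1-cr)\big((1-r)\tau^2+\xi^\top W^{-1}\xi\big)-\theta\tau\big\}\Big].
$$

We use $\xi^\top W^{-1}\xi\ge\tau^2/b^\top Wb$ and $(1-cr)(1-r)\ge1-(1+c)r$, and then apply (9). In this section let $w=b^\top Wb/|b|^2\sim\chi^2_m$, which is independent of $A$. The right side is at least

$$
\mathbb E\Big[e^{-\omega/2}\Big\{\tau(\tau-\theta)-(1+c)r\tau^2+\frac{(1-cr)\tau^2}{|b|^2w+r(b^\top A)^2}\Big\}\Big], \tag{10}
$$

where $\omega=r|A|^2+r|b|^2w+r^2(b^\top A)^2$. Since $\tau-\theta=v^\top(A-a)$, Stein's identity lets us replace $\tau(\tau-\theta)$ in (10) by

$$
|v|^2-r\tau^2-r^2\tau\,(b^\top A)(b^\top v).
$$

**(iii) A quadratic form.** Fix $A\ne0$, and define

$$
u=r|b|^2,\qquad z=\frac{|A|^2}{|b|^2},\qquad \gamma=\frac{(b^\top A)^2}{|A|^2|b|^2},\qquad d=\gamma zu.
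$$

Then $\omega=u(w+z+d)$. Let $v_1$ and $v_2$ be the lengths of the components of $v$ parallel and orthogonal to $A$. After the replacement above, the braces in (10) are at least

$$
Jv_1^2-\sqrt\gamma\,zu^2v_1v_2+v_2^2,\qquad J=1-(2+c)zu-ud+\frac{(1-cr)z}{w+d}.
$$

Let $\langle\cdot\rangle$ denote averaging over $(u,w)$, with $0<u<|b|^2$, under the probability density proportional to $(1-r)^{p/2+1}e^{-\omega/2}$ times the $\chi_m^2$ density of $w$. By Fubini's theorem, it suffices to prove

$$
\langle J\rangle\ge\tfrac14\gamma z^2\langle u^2\rangle^2. \tag{11}
$$

When $p=1$ we have $v_2=0$, and only $\langle J\rangle\ge0$ is needed.

**(iv) Proof of (11).** For a function $f$ that vanishes at $u=0$, integration by parts in $u$ gives

$$
\langle\partial_uf\rangle=\Big\langle f\Big\{\frac{w+z+2d}2+\frac{(p/2+1)r}{u(1-r)}\Big\}\Big\rangle. \tag{12}
$$

Put $\bar w=w+d/2$ and take $f=u(1+z/\bar w)$. Then

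$$
\partial_uf=1+\frac{zw}{\bar w^2}\le1+\frac z{w+d}.
$$

The product of $f$ with the second term in the braces of (12) is at least $crz/(w+d)$. We also have the identity

$$
(\bar w+z)(w+z+2d)-(4z+2d)\bar w=(w-z)^2+\tfrac12d(w+z).
$$

Combining these facts gives

$$
\langle J\rangle\ge\Big\langle u\Big\{\frac{(w-z)^2}{2\bar w}+\frac{d(w+z)}{4\bar w}-cz\Big\}\Big\rangle. \tag{13}
$$

Next suppose $m\ge8$. By the Cauchy–Schwarz inequality,

$$
\tfrac14\gamma z^2\langle u^2\rangle^2\le\Big\langle\frac{ud(w+z)}{4\bar w}\Big\rangle\Big\langle\frac{u^2z\bar w}{w+z}\Big\rangle.
$$

Since $z\bar w/(w+z)\le(w+z+2d)/4$, equation (12) with $f=u^2$ bounds the last factor by $\langle u\rangle$. The marginal density of $u$ is $(1+u)^{-m/2}$ times a nonincreasing function, so $\langle u\rangle\le2/(m-4)\le1/2$. Half of the middle term in (13) therefore covers the right side of (11).

In both cases, $p=1$ and $m\ge8$, it remains to cover the term $cz$ using the first term of (13) and half of the middle term. These satisfy

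$$
\frac{(w-z)^2+d(w+z)/4}{2(w+d/2)}\ge\frac12\min\Big\{\frac{(w-z)^2}{w},\frac{w+z}2\Big\}\ge\frac{(w-z)^2}{4(w+z)}.
$$

Given $u$, we have $(1+u)w\sim\chi^2_m$. By homogeneity in $(w,z)$ and the bound on $c$, it is enough to show that, for $w\sim\chi^2_m$ and all $z>0$,

$$
\mathbb E\frac{(w-z)^2}{w+z}\ge\frac{2z}{3(m+2)}. \tag{14}
$$

For any function $G$ of $w$, the left side is at least $\{\mathbb E(w-z)G\}^2/\mathbb E\{(w+z)G^2\}$.

- If $z\le m/2$, take $G=1$. The bound is $(m-z)^2/(m+z)\ge z/3$.
- If $z\ge m/2$, take $G=m+2-w$. The bound is $2z^2/\{(m+2)(m+z)\}$.

Each implies (14). ∎

## D Proof of Theorem 2

### D.1 Reduction and Preliminary Bounds

Put $\Psi(x)=\mu\tan(\mu x/2)$, and define

$$
g_1=\psi_--\psi_+,\qquad g_2=\Psi(H),\qquad g_3=\operatorname{sign}(t_\alpha t_\beta).
$$

Then $g=\frac38g_1+g_2+\lambda g_3$ equals $\Lambda g_3$, and $\Lambda$ depends only on $|t_\alpha|$ and $|t_\beta|$.

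The estimator (4) is obtained from $\hat\theta_j-\hat s_\alpha\hat s_\beta g$ by setting it to zero whenever its sign is opposite to that of $\hat\theta_j$. This cannot increase the MSE, because

$$
\mathbb E\big(ab\,g_3\ \big|\ |A|,|B|,S,R,w\big)=ab\tanh(a|A|)\tanh(b\sqrt w|B|)\ge0.
$$

By Lemma 1, it follows that

$$
\Delta(\tilde\theta_j)\ge\Delta_0+2\lambda L(g_3),\qquad \Delta_0=\tfrac34L(g_1)+2L(g_2)-\|g\|^2.
$$

We have $\mathbb E|A|=a\,\mathbb E\operatorname{sign}(A)+2\varphi(a)\ge|a|$, and similarly for $B$ given $w$. Hence $\mathbb E\{(AB-ab\sqrt w)g_3\mid S,R,w\}$ is at least each of $2|a|\varphi(b\sqrt w)$ and $2|b|\sqrt w\,\varphi(a)$. Averaging these two bounds and restricting to $w\le1$ gives

$$
L(g_3)\ge\{|a|\varphi(b)+|b|\varphi(a)\}\ \mathbb E\big[\sqrt{SR}\,\mathbb 1\{w\le1\}\big].
$$

The last expectation tends to $1/2$, which gives the second term of (6). It remains to prove that, uniformly,

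$$
\Delta_0\ge\{1-o(1)\}\mu^2. \tag{15}
$$

Define

$$
\mathcal D=t_\beta\partial_1+t_\alpha\partial_2,\qquad \mathcal O=t_\beta\partial_1-t_\alpha\partial_2,\qquad \hat\rho=\frac{V_+^2-V_-^2}{2l}\in(-1,1).
$$

The first-order operator in (3) is $\frac{R+S}2\mathcal D+\frac{R-S}2\mathcal O$. Direct differentiation gives

$$
\mathcal DV_\pm=(\pm1-\hat\rho)V_\pm,\qquad \mathcal OV_\pm=\mp V_\mp,\qquad |\partial_iV_\pm|\lesssim N^{-1/2},\qquad |\partial_1\partial_2V_\pm|\lesssim l^{-1/2}. \tag{16}
$$

In particular, $\mathcal D\psi_\pm=\mp2(1\mp\hat\rho)\psi_\pm(1-\psi_\pm)$. Let $\psi_*=\max(\psi_+,\psi_-)$, and note that $\hat\rho$ has the sign of $\psi_--\psi_+$. We obtain

$$
\begin{gathered}
\mathcal Dg_1\ge2\psi_*(1-\psi_*),\qquad l^{-1/2}|\mathcal O\psi_\pm|+|\partial_1\partial_2\psi_\pm|\lesssim\psi_\pm^{3/2},\\
|\mathcal DH-1|\le\psi_*,\qquad l^{-1/2}|\mathcal OH|+|\partial_iH|+|\partial_1\partial_2H|\lesssim\psi_*^{1/2}.
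\end{gathered} \tag{17}
$$

On the range of $H$, we have $|\Psi|\lesssim\mu$, $|\Psi'|\lesssim\mu^2$ and $|\Psi''|\lesssim\mu^3$, with constants depending only on $\kappa$.

A bar will denote evaluation at $(t_\alpha,t_\beta)=(a,b)$. By (16), the quantities $\partial_iV_\pm$, $l^{-1/2}t_\alpha\partial_1V_\pm$ and $l^{-1/2}t_\beta\partial_2V_\pm$ are bounded. Passing from $(a,b)$ to $(a,b\sqrt w)$, then to $(A,B)$, and then to $(t_\alpha,t_\beta)$ shows that

$$
|V_\pm-\bar V_\pm|\lesssim K:=1+|\xi_1|+|\xi_2|+\sqrt l\,\big(|\log S|+|\log R|+|\log w|+|R-S|\big). \tag{18}
$$

As $l\to\infty$, every moment of $K$ stays bounded, and $S$, $R$ and $1/w$ tend to one in every $L^k$. These facts give the uniform integrability needed for the limits below.

To prove (15), take any sequence of models and parameters with $l\to\infty$. By symmetry assume $a,b\ge0$, so that $\bar V_+\ge|\bar V_-|$. After passing to a subsequence, either $|\bar V_-|\to\infty$ or $\bar V_-$ converges.

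### D.2 Away from Balance

Suppose $|\bar V_-|\to\infty$, so that $\bar\psi_*\to0$. By (18), the ratio $\psi_*/\bar\psi_*$ is $O(K^2)$ and tends to one in probability. It therefore tends to one in every $L^k$. Equations (3) and (17) give

$$
L(g_1)\ge\{2-o(1)\}\bar\psi_*,\qquad \|g_1\|\lesssim\bar\psi_*,\qquad L(g_2)=\mathbb E\Psi'(H)+o(\mu^2).
$$

Since $\lambda\ll\mu$, we also have $\|g_2+\lambda g_3\|^2=\mathbb E\Psi(H)^2+o(\mu^2)$. The remaining terms of $\|g\|^2$ are $O(\bar\psi_*^2+\mu\bar\psi_*)=o(\bar\psi_*)$. The identity $2\Psi'-\Psi^2=\mu^2$ now gives

$$
\Delta_0\ge\{\tfrac32-o(1)\}\bar\psi_*+\{1-o(1)\}\mu^2,
$$

which implies (15).

### D.3 Near Balance

Suppose $\bar V_-\to v\in\mathbb R$. We show that $\liminf\Delta_0>0$, which implies (15) because $\mu\to0$.

By (3) and (17), $L(g_2)=O(\mu^2)$. Also $\|g_2+\lambda g_3\|=O(\mu)$ and $g_1^2\le\psi_-^2+\psi_+^2$. Hence

$$
\Delta_0=\tfrac34L(g_1)-\tfrac9{64}\|g_1\|^2+o(1)\ \ge\ \Delta_-+\Delta_++o(1), \tag{19}
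$$

where $\Delta_\pm=\mp\frac34L(\psi_\pm)-\frac9{64}\|\psi_\pm\|^2$.

**(i) The limit distribution.** Pass to a subsequence along which

$$
\bar V_+/\sqrt l\to\sqrt{2\rho},\qquad l/m\to\nu,\qquad 1/\{\Sigma_{jj}(\Sigma^{-1})_{jj}\}\to\vartheta,
$$

with $\rho,\nu,\vartheta\in[0,1]$. Put $\nu'=\vartheta\nu$.

The variable $W_{jj}-1/(W^{-1})_{jj}$ is independent of $1/(W^{-1})_{jj}$ (Muirhead, 1982, Theorem 3.2.10). Together with the marginal central limit theorems and a factorization of characteristic functions, this shows that $\sqrt{l/2}\,(S-1,R-1,w-1)$ converges to a centered normal vector $(Z_S,Z_R,Z_w)$. Its variances are $\nu,1,1$, and its only covariance that can be nonzero is $\operatorname{cov}(Z_S,Z_w)=\nu'$.

The identity $V_+^2+V_-^2=2l(1-2/N)$ gives $1/\bar N\to(1-\rho)/2$. Both $a/\sqrt{l\bar N}$ and $b/\sqrt{l\bar N}$ tend to $\sqrt{\rho/2}$, and $N/\bar N\to1$ in probability. Expanding the representation in Lemma 1 gives

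$$
V_-\to_d V=v+\sqrt{\tfrac{1-\rho}2}\,(\xi_1-\xi_2)+\tfrac{\sqrt\rho}2(Z_R-Z_S-Z_w).
$$

The variance of $V$ is $s^2=1-\rho+\rho(2+\nu+2\nu')/4$. Jointly with this limit,

$$
\tfrac{R-S}2V_+\to_d\sqrt\rho\,(Z_R-Z_S),\qquad \hat\rho\to_p\rho,\qquad -\partial_1V_-\,\partial_2V_-\to_p\tfrac{1-\rho}2.
$$

Let $\psi(x)=1/(1+x^2)$ and $Q(v)=\mathbb E\psi(V)$. By (3), (16) and Stein's identity,

$$
\begin{aligned}
L(\psi_-)&\to\mathbb E\Big[\big\{-(1+\rho)V+\sqrt\rho\,(Z_R-Z_S)\big\}\psi'(V)+\tfrac{1-\rho}2\psi''(V)\Big]\\
&=-(1+\rho)vQ'(v)-\Gamma Q''(v),
\end{aligned} \tag{20}
$$

where

$$
\Gamma=(1+\rho)s^2-\frac{\rho(1+\nu+\nu')}2-\frac{1-\rho}2=\frac12+\frac{\rho(1-\rho)(2-\nu)}4+\frac{\rho^2\nu'}2.
$$

Thus $1/2\le\Gamma\le(1+\rho)s^2$. Since $0\le\nu'\le\nu\le1$, we also have

$$
2\Gamma-s^2=\rho\Big\{(1-\rho)\frac{2-\nu}2+\rho\nu'-\frac{\nu'}2+\frac{2-\nu}4\Big\}\ge0.
$$

This step uses the randomness of the mediator. Without $Z_w$, the coefficient $\Gamma$ would vanish at $\rho=1$.

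**(ii) Positivity of the limit.** For $x>0$, put

$$
k=\frac{2x}{1+2xs^2},\qquad Q_x(v)=\mathbb Ee^{-xV^2}=(1+2xs^2)^{-1/2}e^{-kv^2/2}.
$$

Then $Q=\int_0^\infty e^{-x}Q_x\,dx$ and $\mathbb E\psi(V)^2=\int_0^\infty xe^{-x}Q_x\,dx$. The three bounds on $\Gamma$, together with $k\le1/s^2$, give

$$
-(1+\rho)vQ_x'-\Gamma Q_x''=kQ_x\{\Gamma+v^2(1+\rho-\Gamma k)\}\ge k\Gamma Q_x\ge\frac{xQ_x}{1+2x}.
$$

Because $Q_x$ decreases in $x$, the probability density proportional to $xe^{-x}Q_x$ has mean at most 2. By Jensen's inequality, the limit in (20) is at least $\mathbb E\psi(V)^2/5$. Therefore

$$
\lim\Delta_-\ge\big(\tfrac3{20}-\tfrac9{64}\big)\mathbb E\psi(V)^2>0.
$$

Along a further subsequence, $\bar V_+$ either tends to infinity or converges. In the first case $\psi_+\to_p0$, so $\Delta_+\to0$ by (3), (16) and (17). In the second case $\rho=0$, and the calculation above applied to $(a,-b)$ gives $\lim\Delta_+>0$. By (19), $\liminf\Delta_0>0$. This completes the proof of (15) and (6).

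**(iii) The gain at the origin.** When $a=b=0$, the pair $(V_-,V_+)$ converges to two independent standard normal variables. For $Z\sim\mathcal N(0,1)$, put

$$
\iota=\mathbb E\psi(Z)=\sqrt{2\pi e}\,\Pr(Z>1)=0.6556\ldots
$$

Stein's identity applied to $Z\psi(Z)$ gives $\mathbb E\psi(Z)^2=1/2$. The limit in (20) equals $\mathbb E\{(1-Z^2)\psi(Z)\}/2=\iota-1/2$. The equality in (19) then yields

$$
\Delta_0\to\tfrac32\big(\iota-\tfrac12\big)-\tfrac9{64}(1-2\iota^2)=0.213\ldots
$$

The standardized risk of OLS at the origin is one, so the last claim follows. ∎

## E Proof of Theorem 3

The lower bound follows from Theorem 2, since $\kappa<1$ is arbitrary. For the upper bound, fix $\Sigma$ and $\sigma^2$, and let $l\ge4$.

**(i) A variational bound.** Write $A=\hat\alpha_j/s_\alpha$ and $\hat b=\hat\beta_j/s_\beta$. As a function of the regression coefficients, the likelihood $P$ is a product of two Gaussian kernels centered at the OLS estimates. Hence there are directional derivatives $\partial_M$ and $\partial_Y$, acting on the coefficients of the mediator and outcome models respectively, such that

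$$
\partial_MP=(A-a)P,\qquad \partial_YP=(\hat b-b)P,\qquad \partial_Ma=1,\qquad \partial_Yb=1/w.
$$

Their directions are multiples of the relevant columns of the two OLS covariance matrices. The first direction is deterministic. The second depends only on the observed mediators, and its second moment is finite and locally bounded in the mediator coefficients, because $l\ge4$. It follows that

$$
(A\hat b-ab)P=(b\,\partial_M+a\,\partial_Y+\partial_M\partial_Y)P.
$$

Take a prior probability density $\Pi=\pi_0(a,b)\,\pi_M\,\pi_Y$, where $\pi_M$ and $\pi_Y$ are densities for the remaining coefficients of the two models. Let each factor be the fourth power of a smooth function with compact support. By integration by parts, Lemma 2 applies with the square-integrable function

$$
Z=(\partial_M\partial_Y-b\,\partial_M-a\,\partial_Y)\Pi\,/\,\Pi.
$$

We now spread out the prior in three steps. Dilating $\pi_Y$ makes every term containing a derivative of $\pi_Y$ tend to zero in mean square. Dilating $\pi_M$ then does the same for derivatives of $\pi_M$. By (7), every estimator satisfies

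$$
\inf\Delta\le\mathbb E\int\frac{\{b\,\partial_a\pi_0+(a\,\partial_b\pi_0-\partial_a\partial_b\pi_0)/w\}^2}{\pi_0}\,da\,db.
$$

Finally, dilating $\pi_0$ removes the second-derivative term and leaves the contribution of the others unchanged. We have $\mathbb E(1/w)=1$ and $\operatorname{var}(1/w)=2/(l-3)$. Writing $\pi_0\propto f^2$, we obtain

$$
\inf\Delta\le4\,\frac{\int(b\,\partial_af+a\,\partial_bf)^2+\frac2{l-3}\int(a\,\partial_bf)^2}{\int f^2}. \tag{21}
$$

**(ii) Choice of the prior.** Put $a=r\cosh h$ and $b=r\sinh h$, with $r>0$. Then $da\,db=r\,dr\,dh$, and

$$
b\,\partial_a+a\,\partial_b=\partial_h,\qquad a\,\partial_b=\cosh^2(h)\,\partial_h-r\sinh(h)\cosh(h)\,\partial_r.
$$

Take $f=f_1(r)f_2(h/D)$ with $D\ge1$. Here $f_1$ and $f_2$ are squares of smooth functions with compact support in $(1,2)$ and $(-1,1)$, respectively. The right side of (21) equals

$$
\frac4{D^2}\,\frac{\int(f_2')^2}{\int f_2^2}+O\Big(\frac{e^{4D}}l\Big).
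$$

For $D=\frac14\log l-\log\log l$, the remainder is $O(\log^{-4}l)$. Choosing $f_2$ to approximate $\cos(\pi x/2)$ makes the ratio of integrals arbitrarily close to $\pi^2/4$. This gives the upper bound $\{1+o(1)\}16\pi^2/\log^2l$. ∎

## F Proof of Theorem 4

**(i) Unknown variance.** Suppose $\delta$ is nowhere worse than $AB$. Fix a value of $s'$ and rescale so that $s'=1$.

Let $\chi$ and $\varrho\not\equiv0$ be fourth powers of smooth functions, with compact support in $(-1,1)$ and in the interval for $s$, respectively. Choose $\chi$ so that $0\le\chi\le1$ and $\chi=1$ near zero. Then $|\chi'|+|\chi''|\lesssim\sqrt\chi$, and the same bound holds for $\varrho$. For $k\ge1$, use the prior density

$$
\Pi=\varrho(s)\,G\,\omega,\qquad G=\chi\Big(\frac{a^2-sb^2}k\Big),\qquad \omega=\chi\Big(\frac{\log(1+b^2/k)}{k^2}\Big).
$$

On its support, $a^2\lesssim k+b^2$, and so $|a\omega'|\lesssim\sqrt\omega/k^2$. For fixed $(b,s)$, the support has length $\lesssim k/\sqrt{k+b^2}$ in $a$. Its total volume is therefore $\lesssim k^3$.

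The likelihood satisfies

$$
(AB-ab)P=(sb\,\partial_a+a\,\partial_b+s\,\partial_a\partial_b)P,
$$

and $(sb\,\partial_a+a\,\partial_b)G=0$. Integration by parts in $(a,b)$ gives

$$
\int(AB-ab)P\,\Pi=\int P\varrho\,\big\{(s\,\partial_aG-aG)\,\omega'+s\omega\,\partial_a\partial_bG\big\}.
$$

We write the right side as $\int(Z_1+Z_2+Z_3)P\,\Pi$ and bound each part.

First, let $Z_1=(s\,\partial_aG-aG)\omega'/(G\omega)$. Then $Z_1^2\Pi\lesssim k^{-4}$ on a set of volume $\lesssim k^3$, so $\int Z_1^2\,\Pi\lesssim1/k$.

Second, let $Z_2=\mathbb 1\{b^2\le k\}\,s\,\partial_a\partial_bG/G$. Since $\partial_a\partial_bG=-4sab\chi''/k^2$, we have $Z_2^2\Pi\lesssim k^{-2}$ on a set of volume $\lesssim k$. Hence $\int Z_2^2\,\Pi\lesssim1/k$.

Third, on the set $b^2>k$ we use the identity

$$
\partial_a\partial_bG=-\frac{4sa}{b^3}\,\partial_s^2G.
$$

Because $s$ ranges over an interval, we can integrate by parts twice in $s$. This gives

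$$
Z_3=-\mathbb 1\{b^2>k\}\,\frac{4a}{b^3}\,\frac{\partial_s^2(s^2\varrho P)}{\varrho P}.
$$

The quantity $\varrho\,\mathbb E\{\partial_s^2(s^2\varrho P)/(\varrho P)\}^2$ does not depend on the location parameters $(a,b)$. It is bounded in $s$ by the bounds on $\varrho'$ and $\varrho''$. Therefore

$$
\int\mathbb EZ_3^2\,\Pi\lesssim\int_{|b|>\sqrt k}\frac1{b^4}\,\frac k{|b|}\,db\lesssim\frac1k.
$$

By (8), $\int\mathbb E(\delta-AB)^2\,\Pi\lesssim1/k$. On any bounded set of $(a,b)$, we have $\Pi=\varrho(s)$ for all large $k$. Letting $k\to\infty$ shows that $\delta=AB$ almost everywhere. Thus $AB$ is admissible.

**(ii) Known variances.** Rescale so that $s=s'=1$. Then $AB=(Q_+-Q_-)/2$, where $Q_\pm=(A\pm B)^2/2-1$. These are independent unbiased estimators of the nonnegative quantities $(a\pm b)^2/2$.

Replace each by its positive part, as in the classical estimation of a noncentrality parameter (Saxena and Alam, 1982). The new errors $e_\pm$ have strictly smaller second moments and positive means. The resulting risk is

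$$
\tfrac14\big(\mathbb Ee_+^2+\mathbb Ee_-^2-2\,\mathbb Ee_+\,\mathbb Ee_-\big)<\tfrac14\big(\operatorname{var}Q_++\operatorname{var}Q_-\big)=\mathrm{MSE}(AB).
$$

Thus $AB$ is inadmissible. ∎
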